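# The cost of independent latent variables in structured prediction under Gaussian and non-Gaussian perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bello and Honorio [1] used Gaussian perturbations to prove a margin bound for latent variable structured prediction. Its complexity term is $\tau^2\log r$, where $\tau$ is the product of the feature and parameter norms and $r$ is the size of the search space. They asked about other perturbations. We study this question for $k$ latent variables that do not interact given the input and the output. For binary variables, we show that the term $\tau^2k$ can be replaced by $\tau^2k/\log k$. We then prove a matching lower bound for every perturbation scheme, Gaussian or not, with any decoder. When each variable has between $(\log k)^4$ and $k$ states, the saving disappears and the original complexity term is optimal among such schemes. Finally, we construct models with $k$ latent bits on which every learner needs $\tau^2k^{1-o(1)}$ samples, provided that $\tau$ is superpolylogarithmic in $k$. Even for constant $\tau$, at least $\Omega(\exp((\log k)^{1/5}))$ samples can be necessary.

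## 1 Introduction

Structured predictors in vision and language often rely on variables that are never observed. An image may carry a hidden label on each pixel, and a sentence a hidden alignment for each word. Hidden conditional random fields [2] and latent structural SVMs [3] are standard ways to learn such models.

The latent space is then exponentially large, but it is a product of small spaces. In the simplest case, the features couple each latent variable to the input and the output, and not to the other latent variables. Inference over the latent space then takes linear time. It is natural to ask whether such variables are also statistically cheap.

McAllester [4] obtained generalization bounds for structured prediction by adding Gaussian noise to the parameter, and Honorio and Jaakkola [5] extended them to sampled outputs. Bello and Honorio [1] included latent variables. Their Theorem 1 charges for the logarithm of the size of the latent space, which is linear in the number of latent variables. They list non-Gaussian perturbations as a direction for future work. Logarithmic lower bounds are known for multiple-instance learning [6] and for max-pooling [7]. Those constructions choose a separate feature vector for each latent value, so they do not settle the case of a product space.

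**Contributions.** First, we improve the bound of [1] by a factor of order $\log k$ for $k$ latent variables with a bounded number of states. We keep the Gaussian perturbation, but reduce the bias that it creates in the maximum over the latent space.

Second, we show that no perturbation scheme improves on this by more than a constant. We also show that the bound of [1] cannot be improved by any scheme once the variables have moderately many states. This lower bound is our main result.

Finally, we prove lower bounds for arbitrary learners. They match the upper bound within a factor $k^{o(1)}$ when $\tau=(\log k)^{\omega(1)}$. They leave a larger gap for constant $\tau$.

Several ideas come from other areas. A logarithmic gain from debiasing, and its optimality by moment matching, are known for estimating an $\ell_1$ norm in Gaussian white noise [8, 9]. Our upper bound has to handle correlated noise, and our lower bound has to handle every channel. For the latter we use hypercontractivity, as is done in communication complexity [10, 11], and a change of measure from [12]. Our examples use local decoding of Reed–Muller codes. Locally decodable codes [13] were earlier related to failures of uniform convergence in [14]. The example with constant $\tau$ adapts the flattening and hashing of distributions from statistical zero knowledge [15].

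## 2 Background

Let $S$ be a training set of $n$ i.i.d. samples from a distribution $D$ on $\mathcal X\times\mathcal Y$. Each input $x$ has a set $\mathcal Y_x$ of at most $\bar r$ feasible outputs, which includes the observed one. Logarithms are natural.

A *model with $k$ independent latent variables of $s\ge2$ states* has latent space $\mathcal H=\{1,\dots,s\}^k$ and real feature vectors
$$\Phi(x,y,h)=\sum_{j=1}^k\Phi_j(x,y,h_j),\qquad \|\Phi(x,y,h)\|_2\le\gamma\quad\text{for all }x,y,h.$$
Independence refers only to this additive form. The summands may share coordinates, and the dimension is finite but arbitrary. When $s=2$ we speak of *latent bits*.

For a parameter $w$, the score and the decoder are
$$F_w(x,y)=\max_{h\in\mathcal H}\Phi(x,y,h)\cdot w,\qquad f_w(x)=\operatorname*{argmax}_{y\in\mathcal Y_x}F_w(x,y).$$
As in the examples of [1], the distortion $d(y,\hat y)\in[0,1]$ does not involve the latent variables. The slack re-scaling loss of [1] then reads
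$$\mathcal L(w;x,y)=\max_{\hat y\in\mathcal Y_x}d(y,\hat y)\,\mathbf 1\big[F_w(x,y)-F_w(x,\hat y)\le1\big].$$
When the parameters satisfy $\|w\|_2\le B$, we write $\tau=\gamma B$.

**Perturbation schemes.** A *perturbation scheme* consists of a prior $P$ on an arbitrary space, a distribution $Q(w)$ on that space for each parameter $w$, and a decoder $g_\omega$ for each point $\omega$ of the space. It may depend on the model, but not on the data. Densities and decoders are assumed jointly measurable. The *cost* of the scheme is
$$\sup_{\|w\|_2\le B}\mathrm{KL}(Q(w)\,\|\,P).$$
The scheme is *$\eta$-faithful* if, for all $x$ and all $\|w\|_2\le B$,
$$\mathbb P_{\omega\sim Q(w)}\Big[F_w(x,g_\omega(x))<\max_yF_w(x,y)-1\Big]\le\eta .$$

Faithfulness bounds the Gibbs distortion $\mathbb E_\omega\, d(y,g_\omega(x))$ by $\mathcal L(w;x,y)+\eta$ on every example. For binary outputs and the 0/1 distortion, it is equivalent to that inequality. The PAC-Bayes theorem then gives a generalization bound whose complexity term is the cost.

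In this language, Lemma 1 of [1] says that a Gaussian perturbation with the ordinary decoder is $\eta$-faithful at cost
$$4\tau^2\big(k\log s+\log(\bar r/\eta)\big).\tag{1}$$

## 3 The generalization bound for independent latent variables

In this section we improve eq.(1). Let $P=\mathcal N(0,I)$ and $Q(w)=\mathcal N(\alpha w,I)$, so that the cost is $\alpha^2B^2/2$.

**Theorem 1.** *Consider a model with $k$ independent latent variables of $s$ states. Fix $\eta\in(0,1)$ and set*
$$\lambda=\log\frac{2\bar r}{\eta},\qquad \Gamma=\frac{k}{\log(1+k/\lambda)},\qquad \alpha=56\,s\gamma\sqrt\Gamma .$$

*(a) There is a decoder $g_{w'}$ for which the Gaussian scheme is $\eta$-faithful.*

*(b) Let $n\ge8$, $\eta=1/n$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, simultaneously for all $w$, both $\mathbb E_D\,\mathbb E_{w'\sim Q(w)}\,d(y,g_{w'}(x))$ and $\mathbb E_D\,d(y,f_w(x))$ are at most*
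$$\frac1n\sum_{(x,y)\in S}\mathcal L(w;x,y)+\frac2n+\sqrt{\frac{\alpha^2\|w\|_2^2/2+\log(2\sqrt n/\delta)}{2n}}.$$

All proofs are in Appendix A.

We always have $\Gamma\le\lambda+k/2$, so for fixed $s$ the cost is at most a constant multiple of eq.(1). If $\lambda\le k^{0.9}$, the cost is $O(\tau^2k/\log k)$. We have not optimized the constants, and the gain is asymptotic. Part (b) covers the ordinary decoder $f_w$, so the new decoder never has to be computed.

**Remark 1.** The ordinary Gibbs decoder $f_{w'}$ does not satisfy part (a). Let $\Phi(x,+1,h)=\gamma e_0$ and $\Phi(x,-1,h)=\gamma k^{-1/2}\sum_jh_je_j$ for $h\in\{\pm1\}^k$. Take $w=2e_0/\gamma$. The perturbed scores concentrate within $O(\gamma)$ of $2\alpha$ and $\gamma\sqrt{2k/\pi}$. Hence that decoder needs $\alpha^2=\Omega(\gamma^2k)$.

## 4 The lower bound over all perturbations

We now allow any prior, any perturbation and any decoder.

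**Theorem 2.** *There are absolute constants $c,k_0>0$ such that the following holds for all $k\ge k_0$, $s\ge2$ and $\tau\ge2560$. There is a model with $\mathcal Y=\{\pm1\}$ and $k$ independent latent variables of $s$ states for which every $\frac13$-faithful perturbation scheme has cost at least*

*(a) $c\,\tau^2k/\log k$ in all cases;*

*(b) $c\,\tau^2k\log s$ if $(\log k)^4\le s\le k$.*

Together with Theorem 1 and eq.(1), this determines the optimal worst-case cost for binary outputs and $\eta=1/3$ in two regimes.

| States per variable | Cost in [1] | Optimal cost |
|---|---|---|
| $s=O(1)$ | $\Theta(\tau^2k)$ | $\Theta(\tau^2k/\log k)$ |
| $(\log k)^4\le s\le k$ | $\Theta(\tau^2k\log s)$ | $\Theta(\tau^2k\log s)$ |

In both regimes a Gaussian perturbation attains the optimum.

The proof constructs two distributions for the scores of one latent variable. They have different expected maxima, but agree on about $\log k$ moments. The input hides these scores in random directions. A scheme must perturb $w$ without knowing the directions, and we show that it then preserves little beyond the low moments.

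**Remark 2.** Theorem 2 also applies to arguments that encode $w$ into a short string, with or without shared randomness. An encoding into $b$ bits is a scheme of cost at most $b\log2$. This includes random projection followed by rounding. The theorem does not cover posteriors that depend on the sample other than through $w$. The next section has no such restriction.

## 5 Examples that are hard for every learner

Here $\mathcal Y=\{\pm1\}$ and $d$ is the 0/1 distortion. Call the inputs $x_1,\dots,x_N$ *shattered* if for every $z\in\{\pm1\}^N$ there is $\|w\|_2\le B$ with
$$F_w(x_i,z_i)-F_w(x_i,-z_i)>1\quad\text{for all }i.$$
Let $N(k,\tau)$ be the largest size of a shattered set in a model with $k$ independent latent bits. The following claim is a standard consequence of this definition and Theorem 1.

**Claim 1 (Shattering).** *For $k\ge2$, we have $N(k,\tau)=O(\tau^2k/\log k)$. Moreover, there is a model with $k$ independent latent bits such that every learner, possibly randomized or improper, has expected distortion at least*
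$$\inf_{\|w\|_2\le B}\mathbb E_D\,\mathcal L(w;x,y)+\frac1{12}\min\Big\{1,\sqrt{N(k,\tau)/n}\Big\}$$
*on some distribution $D$.*

**An example for growing $\tau$.** We let the parameter be a codeword. Each input reads one message bit through many disjoint parity checks, and the latent bits evaluate these checks.

**Theorem 3.** *Let $q$ be a power of two with $4\le q\le\tau/2$ and $64q^5\le k$. Let $m=\lfloor\log_q(k/64)\rfloor-3$. Then*
$$N(k,\tau)\ge\frac{\tau^2k}{512\,q^6\,m^m}.$$
*In particular, $N(k,\tau)=\tau^2k^{1-o(1)}$ when $\tau=(\log k)^{\omega(1)}$. For fixed $a>1$, we have $N(k,(\log k)^a)\ge k^{1-1/a-o(1)}$.*

Thus no method of analysis can give a complexity term $\mathrm{poly}(\tau)\,k^{1-\varepsilon}$ for a fixed $\varepsilon>0$, even though inference takes linear time.

**An example for constant $\tau$.** Theorem 3 leaves open a bound that is polylogarithmic in $k$ with an arbitrary dependence on $\tau$. The next example excludes this.

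**Theorem 4.** *For all sufficiently large $k$ and all $\tau\ge15$,*
$$N(k,\tau)\ge\lfloor\tau^2/225\rfloor\,\exp\big((\log k)^{1/5}\big).$$

**Remark 3.** The proof amplifies the margin by tensor powers and does not use a constant-query code. For comparison, the recent three-query codes of [16] are guaranteed to encode $\exp\exp(\Omega(\sqrt{\log\log k}))$ bits in length $k$, which is much less.

**Future directions.** Two gaps remain. The optimal cost of a perturbation scheme is open when $s$ grows but stays below $(\log k)^4$. For arbitrary learners, we do not know whether $N(k,\tau)$ reaches $\tau^2k/\log k$ for large $\tau$, or whether it is polynomial in $k$ for constant $\tau$. It would also be useful to extend Theorem 1 to latent chains and grids.

---

# Supplementary material

## A Detailed Proofs

### A.1 Proof of Theorem 1

We begin with a deconvolution kernel in the style of [17]. It shrinks Gaussian noise at the price of a large total variation.

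**Lemma 1.** *For every $b\ge1$ there is a signed measure $\kappa$ on $\mathbb R$ with finite first absolute moment and total variation $\|\kappa\|\le e^{3b^2}$, such that $\kappa*\mathcal N(0,1)$ is a probability distribution with mean $0$ and variance $12/b^2$.*

*Proof.* Define
$$\psi(\xi)=\begin{cases}1-6\xi^2+6|\xi|^3,&|\xi|\le\frac12,\\ 2(1-|\xi|)^3,&\frac12\le|\xi|\le1,\\ 0,&|\xi|\ge1.\end{cases}$$
This is the normalized fourfold convolution of the indicator of $[-\frac14,\frac14]$. It is therefore the characteristic function of the density proportional to $(\sin(z/4)/z)^4$, whose variance is $-\psi''(0)=12$. Also $\psi\in C^2$ and $|\psi'|\le2$.

Let $\kappa$ be the real function with Fourier transform $\hat\kappa(\xi)=\psi(\xi/b)e^{\xi^2/2}$. Its convolution with $\mathcal N(0,1)$ has transform $\psi(\xi/b)$, as required. Since $\hat\kappa$ is $C^2$ with compact support, $(1+z^2)\kappa\in L^2$. Hence $(1+|z|)\kappa\in L^1$.

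On $[-b,b]$ we have $|\hat\kappa|\le e^{b^2/2}$ and $|\hat\kappa'|\le3be^{b^2/2}$. By Cauchy–Schwarz and Plancherel,
$$\|\kappa\|^2\le\pi\int(1+z^2)\kappa^2=\frac12\int(\hat\kappa^2+\hat\kappa'^2)\le10b^3e^{b^2}\le e^{6b^2}.\qquad\square$$

*Proof of Theorem 1.* If $\log(k/\lambda)\ge12s$, take $\kappa$ from Lemma 1 with $b^2=\log(k/\lambda)/(12s)$. Otherwise let $\kappa$ be the unit mass at $0$ and set $b=1$. Write $\Lambda=\|\kappa\|^s$. In both cases, $\kappa*\mathcal N(0,1)$ has mean $0$ and variance at most $12/b^2$, and
$$\frac{k}{b^2}\le13s\Gamma,\qquad \Lambda^2\lambda\le\max\{\lambda,\sqrt{k\lambda}\}\le\Gamma.\tag{2}$$
The first inequality holds because $\log(1+k/\lambda)\le\log2+12sb^2$. The last holds because $\log(1+u)\le\min\{u,\sqrt u\}$.

Fix $(x,y)$ and abbreviate $\phi_{ja}=\Phi_j(x,y,a)$. Let $U_j$ have $s$ columns, consisting of an orthonormal basis of the span of $\phi_{j1},\dots,\phi_{js}$ padded with zero columns. Define the debiased score and decoder by
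$$\tilde F_{w'}(x,y)=\int_{\mathbb R^s}\sum_{j=1}^k\max_a\,\phi_{ja}\cdot(w'+U_jz)\;\kappa^{\otimes s}(dz),\qquad g_{w'}(x)=\operatorname*{argmax}_y\tilde F_{w'}(x,y).$$

**Bounding the bias.** The $j$-th summand sees only the projection of the Gaussian noise onto the range of $U_j$. Thus, for $w'\sim Q(w)$,
$$\mathbb E\,\tilde F_{w'}(x,y)=\sum_j\mathbb E\max_a\,\phi_{ja}\cdot(\alpha w+U_jZ),$$
where $Z$ has i.i.d. coordinates with law $\kappa*\mathcal N(0,1)$.

Let $\bar\phi_j=\frac1s\sum_a\phi_{ja}$ and $v_j^2=\sum_a\|\phi_{ja}-\bar\phi_j\|_2^2$. Since $\bar\phi_j\cdot U_jZ$ has mean zero, the $j$-th term differs from $\alpha\max_a\phi_{ja}\cdot w$ by at most
$$\mathbb E\max_a|(\phi_{ja}-\bar\phi_j)\cdot U_jZ|\le\sqrt{12}\,v_j/b.$$
For uniformly random $h$, we have $\frac1s\sum_jv_j^2=\mathbb E\|\Phi-\mathbb E\Phi\|_2^2\le\gamma^2$. By Cauchy–Schwarz and eq.(2),
$$|\mathbb E\,\tilde F_{w'}(x,y)-\alpha F_w(x,y)|\le\gamma\sqrt{12ks}/b\le13\,s\gamma\sqrt\Gamma.$$

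**Bounding the fluctuation.** For fixed $z$, the integrand is a maximum over $h$ of affine functions of $w'$ with slopes $\Phi(x,y,h)$. It is therefore $\gamma$-Lipschitz, and $\tilde F$ is $\Lambda\gamma$-Lipschitz.

An $L$-Lipschitz function of a standard Gaussian vector is within $L\sqrt{2\lambda}$ of its mean with probability at least $1-2e^{-\lambda}$. By eq.(2), this deviation is at most $s\gamma\sqrt\Gamma$. A union bound over the outputs shows that, with probability at least $1-\eta$,
$$\max_{y\in\mathcal Y_x}|\tilde F_{w'}(x,y)-\alpha F_w(x,y)|\le14\,s\gamma\sqrt\Gamma=\alpha/4.\tag{3}$$
On this event $F_w(x,g_{w'}(x))\ge\max_yF_w(x,y)-\frac12$. This proves (a).

**The generalization bound.** Define
$$\tilde{\mathcal L}(w';x,y)=\max_{\hat y}d(y,\hat y)\,\mathbf 1\big[\tilde F_{w'}(x,y)-\tilde F_{w'}(x,\hat y)\le\alpha/2\big].$$
This is always at least $d(y,g_{w'}(x))$. On the event in eq.(3),
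$$d(y,f_w(x))\le\tilde{\mathcal L}(w';x,y)\le\mathcal L(w;x,y).$$

The PAC-Bayes theorem [18] states the following for $n\ge8$ and a loss in $[0,1]$. With probability at least $1-\delta$, for every posterior $Q$, the expected loss exceeds the empirical loss by at most
$$\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt n/\delta)}{2n}}.$$
Apply it to $\tilde{\mathcal L}$. Each of the two comparisons above costs at most $\eta=1/n$, which proves (b). $\square$

### A.2 Proof of Theorem 2

We need two lemmas. The first provides moment-matching distributions with mean one, following the method of [9, 12].

**Lemma 2.** *Let $t\ge1$ be an integer and $M=64t^2$. Let $f$ be continuous on $[0,M]$ with $f(0)=0$, with $0\le f(v)\le v$ on $[1,M]$, and with $f(1)-f(4)/4\ge3/8$. There are random variables $V_+,V_-\in[0,M]$ with mean $1$ and equal moments up to order $t$, such that $\mathbb Ef(V_+)-\mathbb Ef(V_-)\ge1/4$.*

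*Proof.* Suppose that a polynomial $p$ of degree at most $t$ is within $1/8$ of $f(v)/v$ on $[1,M]$. Then $p(1)-p(4)\ge1/8$ and $|p|\le9/8$ on that interval. Markov's inequality for polynomials gives $|p'|\le\frac{2t^2}{M-1}\cdot\frac98\le\frac1{28}$ there. So $p(1)-p(4)\le3/28$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure on $[1,M]$ of total variation $2$ annihilates these polynomials and gives $f(v)/v$ an integral of at least $1/4$. It annihilates constants, so its positive and negative parts $\nu_\pm$ are probability measures.

Give $V_\pm$ the law $v^{-1}\nu_\pm(dv)$ on $[1,M]$, with the remaining mass at $0$. Then $\mathbb EV_\pm^i=\int v^{i-1}d\nu_\pm$ for $i\ge1$, and $\mathbb Ef(V_\pm)=\int v^{-1}f(v)\,d\nu_\pm$. $\square$

The second lemma limits what an arbitrary perturbation reveals about a few unknown directions.

**Lemma 3.** *Let $K\ge1$. Let $0\le\varphi(\omega,u)\le e^K$ satisfy $\int\varphi(\omega,u)P(d\omega)\le1$ for all $u\in\mathbb R^\ell$. Let $U\in\mathbb R^{p\times\ell}$ and $G'\in\mathbb R^\ell$ have independent standard Gaussian entries. For $\theta\in\mathbb R^p$ with $\|\theta\|_2\le1$, put*
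$$\varphi_\theta(\omega,U)=\mathbb E_{G'}\,\varphi\Big(\omega,\;U^\top\theta+\sqrt{1-\|\theta\|_2^2}\,G'\Big).$$
*If $\Delta$ is a difference of two probability measures on $\{\|\theta\|_2\le1/10\}$, then*
$$\mathbb E_{\omega\sim P,\,U}\Big|\int\varphi_\theta\,\Delta(d\theta)\Big|\le\Big(\iint e^{15K\theta\cdot\theta'}\Delta(d\theta)\Delta(d\theta')\Big)^{1/2}+3\cdot6^{-K}.$$

*Proof.* Let $a_i(\omega)$ be the Gaussian $L^2$ norm of the degree-$i$ Hermite component of $\varphi(\omega,\cdot)$. Define $\Delta_i\ge0$ by
$$\Delta_i^2=\Big\|\int\theta^{\otimes i}\Delta(d\theta)\Big\|_2^2=\iint(\theta\cdot\theta')^i\,\Delta(d\theta)\Delta(d\theta').$$
Then $\Delta_0=0$ and $\Delta_i\le2\cdot10^{-i}$.

With independent copies of $G'$, the arguments of $\varphi$ for $\theta$ and $\theta'$ are standard Gaussian vectors with correlation $\theta\cdot\theta'$. Hence $\mathbb E_U[\varphi_\theta\varphi_{\theta'}]=\sum_ia_i^2(\theta\cdot\theta')^i$. The left side of the lemma is therefore at most
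$$\mathbb E_P\Big(\sum_{i\ge1}a_i^2\Delta_i^2\Big)^{1/2}\le\sum_{i\ge1}\Delta_i\,\mathbb E_Pa_i.\tag{4}$$

Gaussian hypercontractivity [19] states that $\sum_i\rho^ia_i^2\le\|\varphi(\omega,\cdot)\|_{1+\rho}^2$ for $0<\rho\le1$. Since $\varphi^{1+\rho}\le e^{K\rho}\varphi$, Jensen's inequality gives
$$\mathbb E_Pa_i\le\rho^{-i/2}e^{K\rho/(1+\rho)}.$$

For $i>K$, take $\rho=1$. These terms contribute at most $\sum_{i>K}2\cdot10^{-i}e^{K/2}\le3\cdot6^{-K}$ to eq.(4).

For $i\le K$, take $\rho=i/K$. By Cauchy–Schwarz with weights $2^{-i}$, these terms contribute at most
$$\sum_{1\le i\le K}\Delta_i\Big(\frac{e^2K}{i}\Big)^{i/2}\le\Big(\sum_{i\ge1}\Delta_i^2\frac{(2e^2K)^i}{i^i}\Big)^{1/2}\le\Big(\sum_{i\ge0}\Delta_i^2\frac{(15K)^i}{i!}\Big)^{1/2}.$$
The last series equals the double integral in the statement. $\square$

*Proof of Theorem 2.* Let $t=\lceil\log k\rceil$, $M=64t^2$ and $\varepsilon=128/\tau\le1/20$. Throughout, $k$ exceeds a large absolute constant.

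**The scores of one latent variable.** We define random vectors $T_\pm\in\mathbb R^p$ and a number $\beta$.

- In case (a), let $p=1$ and $\beta=t/(100M)$. Apply Lemma 2 to $f(v)=\sqrt v$. Let $T_\pm$ be $\sqrt{V_\pm}$ times an independent fair sign.
- In case (b), let $p=s-1\ge M$ and $\beta=\frac18\log s$. Apply Lemma 2 to $f(v)=1-(1-v/p)^p$, for which $f(1)-f(4)/4\ge1-\frac1e-\frac14>\frac38$. Given $V_\pm$, let $T_\pm$ have independent Bernoulli coordinates with mean $V_\pm/p$.

Write $\pi(T)=\max\{0,T_1,\dots,T_p\}$ and $\mu_\pm=\mathbb E\,\pi(T_\pm)$. In both cases,
$$\mathbb E\|T_\pm\|_2^2=1,\qquad\|T_\pm\|_2^2\le k,\qquad\mu_\pm\in[0,1],\qquad\mu_+-\mu_-\ge\tfrac18 .$$
Moreover, $\mathbb E[e^{\|T\|_2^2/M}\mid V]\le\exp((e^{1/M}-1)V)\le1+2V/M$, since $V\le M$ and $M\ge64$. So for at most $k$ independent vectors $T^{(i)}$, each distributed as $T_+$ or $T_-$,
$$\mathbb P\Big[\sum_i\|T^{(i)}\|_2^2>3k\Big]\le e^{-k/M}.\tag{5}$$

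Let $\Delta$ be the difference of the laws of $T_+$ and $T_-$, and put
$$I(\beta)=\iint e^{\beta\,T\cdot T'}\Delta(dT)\Delta(dT').$$
This is a power series in $\beta$ with nonnegative coefficients, so it is nondecreasing for $\beta\ge0$.

In case (a), the moments of $T_\pm$ agree up to order $t$, and their $i$-th moments differ by at most $M^{i/2}$. Hence $I(\beta)\le\sum_{i>t}(\beta M)^i/i!$, where $\beta M=t/100$.

In case (b),
$$\mathbb E[e^{\beta\,T\cdot T'}\mid V,V']=\big(1+(e^\beta-1)VV'/p^2\big)^p.$$
Expanding the power gives $I(\beta)\le\sum_{i>t}(e^\beta M^2/p)^i/i!$. Here $e^\beta M^2/p=O(t^4s^{-7/8})=O(\sqrt t)$, which is at most $t/100$.

In both cases, therefore,
$$I(\beta)\le\sum_{i>t}\frac{(t/100)^i}{i!}\le\sum_{i>t}\Big(\frac e{100}\Big)^i\le k^{-3}.\tag{6}$$

**The model.** The features lie in $\mathbb R^{1+\ell}$, where $\ell$ is chosen below. An input is a tuple $x=(U_1,\dots,U_k)$ of $p\times\ell$ matrices. Let $u_{ja}$ be row $a$ of $U_j$, and let $\mu=(\mu_++\mu_-)/2$. Define
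$$\Phi_j(x,+1,a)=\begin{cases}\dfrac{\gamma}{2\sqrt{k\ell}}\,(0,u_{ja}),&a\le p,\\[4pt]0,&a>p,\end{cases}\qquad\Phi(x,-1,h)=\Big(\frac{64\mu}B,\,0\Big).$$
The last vector has norm at most $\gamma$. Let $\mathcal X$ consist of the inputs for which all feature vectors have norm at most $\gamma$. Extend any decoder arbitrarily to the other tuples.

For $G\in\mathbb R^\ell$, let $w(G)=\frac B2(1,G/\sqrt\ell)$ if $\|G\|_2^2\le3\ell$, and let $w(G)=0$ otherwise. Then $\|w(G)\|_2\le B$.

For $0\le j\le k$, *experiment $j$* makes the following independent draws. It draws $T^{(i)}$ as $T_+$ for $i\le j$ and as $T_-$ for $i>j$. It draws standard Gaussian $U_1,\dots,U_k$ and $G'$. It then sets
$$\theta_i=\frac{\varepsilon\,T^{(i)}}{\sqrt k},\qquad G=\sum_iU_i^\top\theta_i+\Big(1-\sum_i\|\theta_i\|_2^2\Big)^{1/2}G',$$
with $G=0$ if the square root is undefined. By eq.(5), this exception has probability $o(1)$.

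Outside the exception, let $\ell\to\infty$ with everything else fixed. In probability, the vectors $u_{ia}/\sqrt\ell$ become orthonormal, $\|G\|_2^2/\ell\to1$, and $U_iG/\ell\to\theta_i$. Hence $x\in\mathcal X$ with probability tending to one, and
$$F_{w(G)}(x,+1)-F_{w(G)}(x,-1)\longrightarrow32\Big(\frac1k\sum_i\pi(T^{(i)})-\mu\Big).$$
The right side has variance $O(1/k)$. Its mean is at least $2$ in experiment $k$ and at most $-2$ in experiment $0$. We can therefore fix $\ell$ so that, with probability at least $0.99$, we have $x\in\mathcal X$ and a score difference above $1$ in experiment $k$. Likewise, with probability at least $0.99$, we have $x\in\mathcal X$ and a difference below $-1$ in experiment $0$.

**A faithful scheme separates the two ends.** Put $K=\beta k/(60\varepsilon^2)$. Suppose that a $\frac13$-faithful scheme has cost at most $K/10-1$.

Let $\varphi(\omega,G)$ be the density $dQ(w(G))/dP$ where this is at most $e^K$, and $0$ elsewhere. For any $Q$, we have $\mathbb E_Q(\log\frac{dQ}{dP})_+\le\mathrm{KL}(Q\|P)+1$. By Markov's inequality, the truncation removes mass at most $0.1$. Define
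$$A_j=\mathbb E_{\text{experiment }j}\int\varphi(\omega,G)\,\mathbf 1[g_\omega(x)=+1]\,P(d\omega).$$
Faithfulness gives $A_k\ge\frac23-0.1-0.01$ and $A_0\le\frac13+0.01$. Thus
$$A_k-A_0\ge0.2.\tag{7}$$

**Consecutive experiments are close.** To compare $A_j$ with $A_{j-1}$, condition on $(T^{(i)},U_i)_{i\ne j}$. These variables have the same law in both experiments. By eq.(5), except with probability $e^{-k/M}$,
$$\sigma^2:=1-\sum_{i\ne j}\|\theta_i\|_2^2\ge1-3\varepsilon^2\ge\tfrac14.$$
On this event, put $\theta=\theta_j/\sigma$ and $v=\sum_{i\ne j}U_i^\top\theta_i$. Then $\|\theta\|_2\le2\varepsilon\le1/10$ and
$$G=v+\sigma\Big(U_j^\top\theta+\sqrt{1-\|\theta\|_2^2}\,G'\Big).$$

The indicator in $A_j$ is now a function of $(\omega,U_j)$ alone. Apply Lemma 3 to the function $(\omega,u)\mapsto\varphi(\omega,v+\sigma u)$. Its double integral is $I(15K\varepsilon^2/(k\sigma^2))\le I(\beta)$. By eq.(6),
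$$|A_j-A_{j-1}|\le e^{-k/M}+k^{-3/2}+3\cdot6^{-K}.$$
Since $K=\Omega(k/\log k)$, the sum over $j$ is $o(1)$. This contradicts eq.(7).

The cost therefore exceeds $K/10-1=\Omega(\tau^2k\beta)$. Finally, $\beta=\Theta(1/\log k)$ in case (a) and $\beta=\frac18\log s$ in case (b). $\square$

### A.3 Proof of Theorem 3

For a sign vector $u$, write $\chi(u)$ for the product of its entries. The first lemma is the usual local decoding of Reed–Muller codes.

**Lemma 4.** *Let $q\ge4$ be a power of two and let $m\ge2$. Set*
$$N_0=\binom{m+q-2}{m},\qquad M=\frac{q^m-1}{q-1},\qquad\ell=qM+1.$$
*There are a map $c:\{\pm1\}^{N_0}\to\{\pm1\}^\ell$ and, for each $i\le N_0$, a family $\mathcal I_i$ of $M$ disjoint sets of $q$ coordinates, such that $\chi(c(z)_I)=z_i$ for all $z$ and all $I\in\mathcal I_i$.*

*Proof.* The polynomials of total degree at most $q-2$ form an $N_0$-dimensional space of functions on $\mathbb F_q^m$. Choose points $a_1,\dots,a_{N_0}$ at which their values can be prescribed freely. Let $\mathrm{Tr}$ be the trace to $\mathbb F_2$, and choose such a polynomial $p_z$ with $(-1)^{\mathrm{Tr}\,p_z(a_i)}=z_i$ for all $i$. Let $c(z)$ list the values $(-1)^{\mathrm{Tr}\,p_z(a)}$ for $a\in\mathbb F_q^m$, followed by $M$ ones.

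Since $\sum_{u\in\mathbb F_q}u^e=0$ for $0\le e\le q-2$, the polynomial $p_z$ sums to zero on every line. For each of the $M$ lines through $a_i$, form a set from its other $q-1$ points and one constant coordinate. Use a different constant coordinate for each line. $\square$

The second lemma evaluates a parity with latent bits.

**Lemma 5.** *Let $q$ be a positive multiple of $4$ and $R=32q^4$. For $y=\pm1$ there are vectors $\sigma_{y,1},\dots,\sigma_{y,R}\in\{\pm1\}^q$ with $\sum_r\sigma_{y,r}\sigma_{y,r}^\top\preceq2R\cdot\mathrm{Id}$, such that every $u\in\{\pm1\}^q$ with $\chi(u)=y$ satisfies*
$$\sum_r|\sigma_{y,r}\cdot u|-\sum_r|\sigma_{-y,r}\cdot u|>R/\sqrt q.$$

*Proof.* Let $\sigma$ be uniform on $\{\pm1\}^q$, and let $\Sigma$ be the sum of its entries. For an even integer $v$, we have $\frac14(|v+2|+|v-2|-2|v|)=\mathbf 1[v=0]$. Averaging over the first two entries thus gives
$$\mathbb E[\chi(\sigma)|\Sigma|]=-\rho,\qquad\rho=\binom{q-2}{q/2-1}2^{-(q-2)}\ge\frac1{\sqrt{2q}}.$$

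Draw the vectors $\sigma_{y,r}$ independently and uniformly subject to $\chi(\sigma_{y,r})=-y$. Then
$$\mathbb E|\sigma_{y,r}\cdot u|=\mathbb E|\Sigma|+y\chi(u)\rho,\qquad\mathbb E\,\sigma_{y,r}\sigma_{y,r}^\top=\mathrm{Id}.$$
We ask that each average of $|\sigma_{y,r}\cdot u|$ over $r$ be within $1/(5\sqrt q)$ of its mean. We also ask that each entry of $\frac1R\sum_r\sigma_{y,r}\sigma_{y,r}^\top$ be within $1/q$ of its mean. By Hoeffding's inequality, some requirement fails with probability at most
$$4\cdot2^qe^{-2.56q}+4q^2e^{-16q^2}<1.$$
When all of them hold, the matrix bound follows by summing along rows. The gap is at least $R(\sqrt2-0.4)/\sqrt q>R/\sqrt q$. $\square$

*Proof of Theorem 3.* The hypotheses give $m\ge2$ and $q^{m+3}\le k/64<q^{m+4}$. Take $J=\lfloor\tau^2/(4q^2)\rfloor\ge1$ copies of the code of Lemma 4, on disjoint coordinates. There is one input for each copy and each index $i\le N_0$.

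For the input $x$ with index $i$, use latent bits $h_{I,r}\in\{\pm1\}$ and set
$$\Phi(x,y,h)=\frac{\gamma}{R\sqrt{2M}}\sum_{I\in\mathcal I_i}\sum_{r=1}^Rh_{I,r}\,\sigma_{y,r}^I.$$
Here $\sigma^I$ places $\sigma$ on the coordinates $I$ of the relevant copy. This uses $RM\le64q^{m+3}\le k$ latent bits, and the remaining ones get zero features. By Lemma 5, each inner sum has norm at most $\sqrt2R$. The sets $I$ are disjoint, so $\|\Phi\|_2\le\gamma$.

Given labels $z^1,\dots,z^J$, take
$$w=\frac{B}{\sqrt{J\ell}}\big(c(z^1),\dots,c(z^J)\big).$$
Maximizing over $h$ replaces each inner product by its absolute value. By Lemmas 4 and 5, and since $\ell\le2qM$, the prescribed label wins on every input by more than
$$\frac\gamma{R\sqrt{2M}}\cdot\frac B{\sqrt{J\ell}}\cdot\frac{MR}{\sqrt q}\ge\frac\tau{2q\sqrt J}\ge1.$$
Hence
$$N(k,\tau)\ge JN_0\ge\frac{\tau^2}{8q^2}\Big(\frac qm\Big)^m\ge\frac{\tau^2k}{512\,q^6m^m}.$$

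For the two consequences, let $q$ be the largest power of two not exceeding $\min\{\tau/2,\exp\sqrt{\log k\log\log k}\}$. Then $q=k^{o(1)}$ and $m\log m\le(\log k)(\log\log k)/\log q$. The matching upper bound is in Claim 1. $\square$

### A.4 Proof of Theorem 4

We use Talagrand's embedding theorem [20] in the following form. Let $\nu(v)=\mathbb E|\xi\cdot v|$ for an integrable random vector $\xi\in\mathbb R^p$, where $p\ge2$. Then there are $O(p\log p)$ vectors $a_j$ such that
$$0.9\,\nu(v)\le\sum_j|a_j\cdot v|\le\nu(v)\quad\text{for all }v.$$

*Proof of Theorem 4.* Take the code of Lemma 4 with $m=q$ large. Then $N_0\ge2^{q-2}$. Fix an index $i\le N_0$.

**A small entropy gap.** Define a linear map $A$ with $H=M2^{q-1}$ output coordinates by
$$(Av)_{I,\sigma}=2^{-(q-1)/2}\,\sigma\cdot v_I,\qquad I\in\mathcal I_i,\quad\sigma\in\{\pm1\}^q,\quad\chi(\sigma)=1.$$
Then $\|Av\|_2^2=\sum_I\|v_I\|_2^2$. So $A$ is a contraction, and $u=Ac(z)/\sqrt{qM}$ is a unit vector.

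Draw a coordinate $j$ with probability $u_j^2$, and let $X=\log(Hu_j^2)$. Take $\sigma$ and $\Sigma$ as in the proof of Lemma 5, and let $W=\Sigma^2/q$. For any function $f$,
$$\mathbb Ef(X)=\mathbb E\big[(1+z_i\chi(\sigma))\,W f(\log W)\big],$$
where terms with $W=0$ count as zero. Since $W\log^2W\le1+W^2$ and $\mathbb EW^2\le3$, we get $\mathbb EX^2\le8$. Since $\mathbb E[\chi(\sigma)\Sigma^2]=0$, we get
$$\mathbb EX=\mu+z_i\zeta,\qquad\mu=\mathbb E[W\log W],\qquad\zeta=\tfrac1q\,\mathbb E[\chi(\sigma)\Sigma^2\log\Sigma^2].$$

A change of variables shows that, for an absolute constant $c_0$ and all real $v$,
$$\int_0^\infty\frac{\cos(\xi v)-1+\frac12\xi^2v^2\,\mathbf 1[\xi\le1]}{\xi^3}\,d\xi=\tfrac14v^2\log v^2+c_0v^2.$$
Also $\mathbb E[\chi(\sigma)\cos(\xi\Sigma)]=\sin^q\xi$, because $4$ divides $q$. Therefore
$$\zeta=\frac4q\int_0^\infty\frac{\sin^q\xi}{\xi^3}\,d\xi=\Omega(q^{-3/2}).$$
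For the last step, restrict the nonnegative integrand to $|\xi-\pi/2|\le q^{-1/2}$.

**Amplifying the gap.** Let $t=\lceil3200/\zeta^2\rceil=O(q^3)$, $V=u^{\otimes t}$ and $\theta=H^{-t}e^{t\mu}$. Neither $t$ nor $\theta$ depends on $z$.

If $j$ is drawn with probability $V_j^2$, then $\log(V_j^2/\theta)$ is a sum of $t$ independent copies of $X-\mu$. By Chebyshev's inequality, it is within $t\zeta/2$ of $z_it\zeta$ with probability at least $0.99$. Since $\zeta\le\sqrt8$, we have $e^{t\zeta/2}\ge100$. Hence there is a set $E$ of coordinates with $\sum_{j\in E}V_j^2\ge0.99$ on which
$$V_j^2\ge100\,\theta\quad\text{if }z_i=+1,\qquad V_j^2\le\theta\quad\text{if }z_i=-1.$$
The first case also shows that $\theta<1$.

Let the $\xi_j$ be independent, equal to each of $\pm\theta^{-1/2}$ with probability $\theta/2$ and to $0$ otherwise. If $z_i=+1$, then
$$\mathbb E|\xi\cdot V|\le\sqrt\theta\sum_{j\in E}|V_j|+\Big(\sum_{j\notin E}V_j^2\Big)^{1/2}\le0.2.$$
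If $z_i=-1$, put $Y=\sum_{j\in E}\xi_jV_j$. Then $\mathbb EY^2\ge0.99$ and $\mathbb EY^4\le3+\sum_{j\in E}V_j^4/\theta\le4$. By the Jensen and Hölder inequalities,
$$\mathbb E|\xi\cdot V|\ge\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge0.49.$$

**The model.** Apply Talagrand's theorem to $\nu(v)=\mathbb E|\xi\cdot A^{\otimes t}v|$ on $\mathbb R^{\ell^t}$. This gives $\exp(O(q^4\log q))$ vectors $a_{ij}$. Since $\nu(v)\le\|v\|_2$, every signed sum of them has norm at most $1$. For latent bits $h_j\in\{\pm1\}$, define
$$\Phi(x_i,-1,h)=\gamma\Big(0,\sum_jh_ja_{ij}\Big),\qquad\Phi(x_i,+1,h)=(0.32\gamma,\,0).$$
For the labels $z$, take
$$w=\frac B{\sqrt3}\Big(1,\big(c(z)/\sqrt{qM}\big)^{\otimes t}\Big).$$
For large $q$ we have $(1+1/(qM))^t\le2$, so $\|w\|_2\le B$.

In units of $\tau/\sqrt3$, the output $+1$ scores $0.32$. The output $-1$ scores at least $0.44$ if $z_i=-1$, and at most $0.2$ if $z_i=+1$. The margin is thus at least $0.12\tau/\sqrt3$, which exceeds $1$ when $\tau\ge15$. Taking $J$ copies on disjoint coordinates divides the margin by $\sqrt J$, so $J=\lfloor\tau^2/225\rfloor$ copies are allowed.

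Finally, let $q$ be a power of two within a factor $2$ of $(\log k)^{2/9}$. For large $k$, the model uses at most $k$ latent bits, and $N_0\ge2^{q-2}\ge\exp((\log k)^{1/5})$. $\square$

### A.5 Proof of Claim 1

*Proof.* Let $x_1,\dots,x_N$ be shattered by the parameters $w_z$, and let $z$ be uniform.

For the upper bound, use Theorem 1(a) with $\eta=1/3$ and draw $w'\sim Q(w_z)$. The mutual information between $z$ and $w'$ is at most the cost, which is $O(\tau^2k/\log k)$. Each $z_i$ is recovered from $w'$ with probability at least $2/3$. By Fano's inequality, the mutual information is $\Omega(N)$.

For the lower bound, put $\varepsilon=\frac13\min\{1,\sqrt{N/n}\}$. Under $D_z$, draw $x_i$ uniformly and give it the label $z_i$ with probability $(1+\varepsilon)/2$. The expected loss $\mathcal L$ of $w_z$ is $(1-\varepsilon)/2$. A predictor that disagrees with $z$ on a fraction $p$ of the inputs has distortion $(1-\varepsilon)/2+\varepsilon p$.

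Flipping one entry of $z$ changes the law of $S$ by a KL divergence of
$$\frac nN\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4n\varepsilon^2}{N}\le\frac49.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. Thus every learner has $\mathbb Ep\ge1/4$, and its expected excess distortion is at least $\varepsilon/4$ for some $z$. $\square$
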